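\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\vep}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{rem}{Remark}[section]

\title{\bf A direct stability proof for a reduced-order observer of a robotic manipulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a direct proof of the theorem of Cristofaro and De Luca on a reduced-order velocity observer for a rigid manipulator. Under their hypotheses, which include a known velocity bound and a positive gain, the estimation error is locally exponentially stable, with the same gain and the same guaranteed region of attraction. The proof rests on one linear differential inequality for the inverse square root of the error energy. It needs no invariant-set argument, and it gives an explicit rate that is valid on the whole region. The same energy estimate shows that a modified version of their switching scheme, with positive gains, converges globally and exponentially along any motion defined for all positive times.
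\end{abstract}

\section{Introduction}
A velocity observer reconstructs the joint speeds of a robot from its measured positions and applied torques. The obstacle to its convergence is the Coriolis and centrifugal force, which is quadratic in the unknown velocity. With a constant linear injection one therefore expects a regional result, and the analysis must show both that the error stays in the region and that it decays there.

Energy-based observers for manipulators were developed by Nicosia and Tomei \cite{NT} and by Berghuis and Nijmeijer \cite{BN}. Reduced-order designs go back at least to Erlic and Lu \cite{Erlic,EL}; see also \cite{Khelfi,SP}. Global exponential convergence has been obtained with observers of higher dimension, by saturating the estimate when a velocity bound is known \cite{Celani} and by immersion and invariance when it is not \cite{AOV}. The work closest to this note is that of Cristofaro and De Luca \cite{CD}. They consider an $n$-dimensional observer for an $n$-joint robot with uniformly bounded inertia and Coriolis coefficients and with a known velocity bound. Their main result \cite[Theorem 3.1]{CD} is that an explicit gain, assumed positive, makes the error locally exponentially stable, with an explicit ball in the region of attraction.

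Here that theorem is proved again, with unchanged constants. The argument in \cite{CD} is already short, and we keep its energy function and the usual skew-symmetry cancellation. The simplification lies in what follows them. The standard route is to prove that a sublevel set is invariant, to find a decay margin on it that is uniform in the configuration, and then to integrate. We instead bound the Coriolis term by a multiple of the dissipation and pass to the inverse square root of the energy. This gives a \emph{linear} inequality that holds for nonzero errors of every size, so one integration proves confinement and decay together. The substitution is the classical one for Bernoulli's equation. Decay estimates of this kind are familiar from Bihari's inequality \cite{Bihari}; see \cite{CS} for its use near a stable equilibrium.

Section~\ref{sec:setup} fixes the model, and Section~\ref{sec:observer} contains the whole proof. Section~\ref{sec:hybrid}, which the main theorem does not use, applies the energy estimate to a variant of the switched observer of \cite{CD}. Section~\ref{sec:conclusions} concludes.

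\section{Robotic manipulator setup}\label{sec:setup}
Let $x_1,x_2\in\R^n$ be the joint positions and velocities of a rigid robot, governed by
\begin{equation}\label{eq:robot}
\dot x_1=x_2,\qquad M(x_1)\dot x_2=-C(x_1,x_2)x_2-Fx_2-g(x_1)+\tau,\qquad y=x_1 .
\end{equation}
The inertia matrix $M$ is symmetric and continuously differentiable, the Coriolis matrix $C$ is continuous, $F$ is the constant friction matrix, $g$ is the gravity term and $\tau$ is the known torque. Throughout, we fix a motion of \eqref{eq:robot} defined for all $t\ge0$. Norms are Euclidean. The hypotheses on the model are taken from \cite[Section 2]{CD}.

\begin{ass}\label{ass:model}
The output $y$ is measured, and:
\begin{itemize}
\item $\lambda_1:=\frac12\inf_y\lambda_{\min}(M(y))>0$ and $\lambda_2:=\frac12\sup_y\lambda_{\max}(M(y))<\infty$;
\item $\dot M(y)-2C(y,\dot y)$ is skew symmetric;
\item $C(y,w)$ is linear in $w$, and $\|C(y,w)\|\le c_0(y)\|w\|$ for a bounded function $c_0\ge0$;
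\item $F\succeq0$.
\end{itemize}
\end{ass}
In place of linearity, \cite{CD} uses the identity $C(y,w)w'=C(y,w')w$. That identity implies linearity and will not be needed.

\section{Reduced-order observer}\label{sec:observer}
With a scalar gain $k$, the observer of \cite{CD} reads
\begin{equation}\label{eq:observer}
\begin{aligned}
M(y)\dot z&=-C(y,\hat x_2)\hat x_2-F\hat x_2-g(y)-kM(y)\hat x_2+\tau,\\
\hat x_2&=z+ky .
\end{aligned}
\end{equation}
Put $\vep=x_2-\hat x_2$ and $D=F+kM(y)$. Subtracting \eqref{eq:observer} from \eqref{eq:robot}, and using $C(y,\hat x_2)=C(y,x_2)-C(y,\vep)$, we get
\begin{equation}\label{eq:error}
M(y)\dot\vep+C(y,x_2)\vep=-D\vep-C(y,\vep)\hat x_2 .
\end{equation}
The error energy $V=\frac12\vep^TM(y)\vep$ satisfies $\lambda_1\|\vep\|^2\le V\le\lambda_2\|\vep\|^2$. By skew symmetry, $\dot V$ is the scalar product of $\vep$ with the left-hand side of \eqref{eq:error}.

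The gains we consider have the form
\begin{equation}\label{eq:kappa}
k=\kappa(b):=\sup_{y\in\R^n}\frac{b\,c_0(y)-\lambda_{\min}(F)}{\lambda_{\min}(M(y))},\qquad b>0 .
\end{equation}
If $k\ge0$, this choice ensures that $b\,c_0(y)\|\vep\|^2\le\vep^TD\vep$. Hence, whatever the size of the error,
\begin{equation}\label{eq:energy}
\dot V=-\vep^TD\vep-\vep^TC(y,\vep)\hat x_2\le-\Big(1-\frac{\|\hat x_2\|}{b}\Big)\,\vep^TD\vep .
\end{equation}

\subsection{Constant gain}
A constant gain is tuned on a bound for the true velocity.

\begin{ass}\label{ass:vmax}
There is a known $v_{\max}>0$ with $\|x_2(t)\|\le v_{\max}$ for all $t\ge0$.
\end{ass}

Fix $\eta>0$, set $b=v_{\max}+\eta$, and take $k=k_0:=\kappa(b)$. As in \cite[Section 3.1]{CD}, this gain is assumed positive. Define
\begin{equation}\label{eq:constants}
R=\eta\sqrt{\lambda_1/\lambda_2},\qquad \varrho=\frac{\eta\,k_0}{v_{\max}+\eta},
\end{equation}
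and consider the maximal solution of \eqref{eq:error} from an initial error with $\|\vep(0)\|<R$. Since $\hat x_2=x_2-\vep$, equation \eqref{eq:error} is polynomial in $\vep$, with coefficients continuous in $t$. By uniqueness, $\vep$ is either identically zero or never zero, and only the second case needs attention.

Let $u=\eta\sqrt{\lambda_1/V}$, so that
\[
u\|\vep\|\le\eta,\qquad u(0)\ge R/\|\vep(0)\|>1 .
\]
From \eqref{eq:energy} and $\|\hat x_2\|\le v_{\max}+\|\vep\|$ we obtain
\begin{equation}\label{eq:linear}
\dot u=-\frac{u\dot V}{2V}\ \ge\ \frac{\vep^TD\vep}{2bV}\,\big(\eta u-u\|\vep\|\big)\ \ge\ a(t)\,(u-1),
\qquad a(t):=\frac{\eta\,\vep^TD\vep}{2bV}.
\end{equation}
Thus $(u-1)\exp(-\int_0^ta)$ is nondecreasing. Its initial value is positive, and $a\ge\varrho$ because $\vep^TD\vep\ge2k_0V$. Therefore
\begin{equation}\label{eq:integrated}
\frac{\eta}{\|\vep(t)\|}\ \ge\ u(t)\ \ge\ 1+\Big(\frac{R}{\|\vep(0)\|}-1\Big)e^{\varrho t}.
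\end{equation}
In particular $\|\vep(t)\|<\eta$, so the solution exists for all $t\ge0$. Dropping the first term on the right of \eqref{eq:integrated} and inverting completes the proof of the following quantitative form of \cite[Theorem 3.1]{CD}.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{ass:model} and~\ref{ass:vmax} hold, let $\eta>0$, and run the observer \eqref{eq:observer} with the gain $k_0=\kappa(v_{\max}+\eta)>0$. Then the estimation error is locally exponentially stable, and its region of attraction contains
\[
\mathcal E=\big\{\vep\in\R^n:\ \|\vep\|<\eta\sqrt{\lambda_1/\lambda_2}\big\}.
\]
More precisely, with $R$ and $\varrho$ as in \eqref{eq:constants}, every solution with $\vep(0)\in\mathcal E$ satisfies
\[
\|\vep(t)\|\le\frac{\eta}{R-\|\vep(0)\|}\;e^{-\varrho t}\,\|\vep(0)\|\qquad\text{for all }t\ge0 .
\]
For $\|\vep(0)\|\le R/2$, the first factor is at most $2\sqrt{\lambda_2/\lambda_1}$.
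\end{thm}

\begin{rem}
The argument in \cite{CD} shows that $\dot V$ is negative for $0<\|\vep\|<\eta$, and then appeals to the quadratic bounds on $V$. This leaves the invariance of a sublevel set and the uniform decay margin to the reader. The margin takes a further step: inserting the gain directly gives $\dot V\le-c_0(y)(\eta-\|\vep\|)\|\vep\|^2$, and $c_0$ may vanish. Neither step occurs above. Inequality \eqref{eq:linear} holds for both signs of $u-1$, so $\|\vep\|<\eta$ is never assumed at positive times, and no lower bound on $c_0$ enters.
\end{rem}

\begin{rem}
The sign condition on the gain, which \cite{CD} imposes at the start of its Section 3.1, cannot be omitted. For $M=\mathrm{diag}(1,2)$, $C=0$, $c_0=0$ and $F=I$, formula \eqref{eq:kappa} gives $k_0=-1$, and the second error component obeys $\dot\vep_2=\vep_2/2$. In the borderline case $k_0=0$ with $F\succ0$, the proof above applies with $\varrho=\eta\lambda_{\min}(F)/(2b\lambda_2)$.
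\end{rem}

\section{A switching logic for gain scheduling}\label{sec:hybrid}
To dispense with Assumption~\ref{ass:vmax}, Cristofaro and De Luca switch the gain according to $\|\hat x_2\|$. They argue local asymptotic stability by a bootstrap that bounds the true velocity in terms of its estimate \cite[Proposition 4.1]{CD}. The true velocity does not appear in the factor $1-\|\hat x_2\|/b$ of \eqref{eq:energy}, so such a bootstrap can be avoided.

Following \cite{CD}, fix $\bar v>2\eta>0$ and, for integers $r\ge1$, put $b_r=r\bar v+\eta$ and $k_r=\kappa(b_r)$. Assume $k_1>0$. Since $\lambda_{\min}(F)\ge0$, the ratio $\kappa(b)/b$ is nondecreasing, and so $k_r/b_r\ge k_1/b_1>0$. Run \eqref{eq:observer} with $k=k_r$ and the logic
\begin{equation}\label{eq:logic}
\begin{array}{ll}
\dot r=0&\text{if }\ (r-1)\bar v-2\eta\le\|\hat x_2\|\le r\bar v-\eta,\\[2pt]
r^+=r+1&\text{if }\ \|\hat x_2\|\ge r\bar v-\eta,\\[2pt]
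r^+=r-1&\text{if }\ \|\hat x_2\|\le(r-1)\bar v-2\eta,\\[2pt]
z^+=z+(k_r-k_{r^+})y&\text{at each jump.}
\end{array}
\end{equation}
No downward jump is possible from $r=1$. This logic differs from the one in the arXiv version of \cite{CD} in two respects. First, the reset of $z$, which keeps $\hat x_2$ continuous, is made explicit. Second, the lower threshold has been moved down from $(r-1)\bar v+\eta$. With that value, an estimate whose norm is at distance less than $\eta$ from a multiple of $\bar v$ would lie in no flow set.

Jumps leave $V$ unchanged. During flows $b_r-\|\hat x_2\|\ge2\eta$, and \eqref{eq:energy} gives
\begin{equation}\label{eq:switched}
\dot V\le-4\eta\,\frac{k_r}{b_r}\,V\le-2\sigma V,\qquad \sigma:=\frac{2\eta\,k_1}{\bar v+\eta}.
\end{equation}

It remains to check that maximal solutions exist for all $t\ge0$. Every state either allows a jump or is interior to the flow set, so only finite escape and accumulation of jumps must be excluded. On a bounded time interval, $\vep$ is bounded by \eqref{eq:switched}. Hence so are $\hat x_2$, then $r$ by \eqref{eq:logic}, and then $z$ and $\dot\vep$. It follows that $\hat x_2=x_2-\vep$ is uniformly continuous there. Between consecutive jumps in opposite directions, $\|\hat x_2\|$ changes by at least $\eta$. The direction therefore reverses only finitely often, and since $r$ is bounded there are finitely many jumps.

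Finally, $r\le1+(\|\hat x_2\|+2\eta)/\bar v$ during flows, jumps at the same instant all have the same direction, and $\hat x_2-x_2\to0$. We have proved the following statement.

\begin{prop}
Let Assumption~\ref{ass:model} hold, let $\bar v>2\eta>0$ and $k_1>0$, and consider any motion of \eqref{eq:robot} defined for all $t\ge0$. For every $z(0)\in\R^n$ and every integer $r(0)\ge1$, the maximal solutions of \eqref{eq:observer}, \eqref{eq:logic} with $k=k_r$ are defined for all $t\ge0$, jump finitely often in bounded time, and satisfy
\[
\|\vep(t)\|\le\sqrt{\lambda_2/\lambda_1}\;e^{-\sigma t}\,\|\vep(0)\| .
\]
If moreover $\limsup_{t\to\infty}\|x_2(t)\|\le\tilde v$, then $\limsup_{t\to\infty}r(t)\le1+(\tilde v+2\eta)/\bar v$.
\end{prop}

\section{Conclusions and discussion}\label{sec:conclusions}
For a positive gain, the tuning rule of \cite{CD} makes the Coriolis term in the energy balance at most $\|\hat x_2\|/b$ times the dissipation. Under a known velocity bound, this fact becomes the linear inequality \eqref{eq:linear}, whose integration gives the stability theorem together with its region and an explicit rate. Under the modified logic \eqref{eq:logic}, the same fact gives global exponential convergence. Both results concern an exact model and exact position measurements. Noise, which matters most when the scheduled gain is large, has not been considered.

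\begin{thebibliography}{99}

\bibitem{NT}
S.~Nicosia and P.~Tomei, ``Robot control by using only joint position measurements,'' \emph{IEEE Trans. on Automatic Control}, vol.~35, no.~9, pp.~1058--1061, 1990.

\bibitem{BN}
H.~Berghuis and H.~Nijmeijer, ``A passivity approach to controller-observer design for robots,'' \emph{IEEE Trans. on Robotics and Automation}, vol.~9, no.~6, pp.~740--754, 1993.

\bibitem{Erlic}
M.~Erlic, \emph{Manipulator control using reduced order velocity observers}, Ph.D. dissertation, University of Victoria, 1994.

\bibitem{EL}
M.~Erlic and W.-S.~Lu, ``A reduced-order adaptive velocity observer for manipulator control,'' \emph{IEEE Trans. on Robotics and Automation}, vol.~11, no.~2, pp.~293--303, 1995.

\bibitem{Khelfi}
M.~F. Khelfi, M.~Zasadzinski, H.~Rafaralahy, E.~Richard, and M.~Darouach, ``Reduced-order observer-based point-to-point and trajectory controllers for robot manipulators,'' \emph{Control Engineering Practice}, vol.~4, no.~7, pp.~991--1000, 1996.

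\bibitem{SP}
J.~A. Solsona and P.~F. Puleston, ``A reduced-order observer for velocity estimation of N-link manipulators,'' \emph{Int. J. of Robotics and Automation}, vol.~15, no.~1, pp.~51--55, 2000.

\bibitem{Celani}
F.~Celani, ``A Luenberger-style observer for robot manipulators with position measurements,'' in \emph{14th Mediterranean Conf. on Control and Automation}, 2006; arXiv:math/0507072.

\bibitem{AOV}
A.~Astolfi, R.~Ortega, and A.~Venkatraman, ``A globally exponentially convergent immersion and invariance speed observer for mechanical systems with non-holonomic constraints,'' \emph{Automatica}, vol.~46, no.~1, pp.~182--189, 2010.

\bibitem{CD}
A.~Cristofaro and A.~De~Luca, ``Reduced-order observer design for a robotic manipulator,'' arXiv:2111.11900, 2021. Journal version: ``Reduced-order observer design for robot manipulators,'' \emph{IEEE Control Systems Letters}, vol.~7, pp.~520--525. All numbering and comparisons in this note refer to the arXiv version.

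\bibitem{Bihari}
I.~Bihari, ``A generalization of a lemma of Bellman and its application to uniqueness problems of differential equations,'' \emph{Acta Math. Acad. Sci. Hungar.}, vol.~7, pp.~81--94, 1956.

\bibitem{CS}
M.~S. Calder and D.~Siegel, ``Asymptotic behaviour near a nonlinear sink,'' arXiv:1001.5089, 2010.

\end{thebibliography}
\end{document}
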